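# Interactive Locally Private PCA of Bounded Data: Dimension-Free Spectral Estimates and Efficient Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Principal Component Analysis (PCA) of an arbitrary distribution on the unit ball of $\mathbb R^p$ under sequentially interactive $\epsilon$-local differential privacy, with $\epsilon\le1$ and one bit per user. Write $N=n\epsilon^2$. Without structural assumptions, we estimate the top eigenvalue with error $\tilde O(N^{-1/2})$ in every dimension, whereas non-interactive protocols have error $\Omega(N^{-2/5})$ when $p$ is large. Given the location of an eigengap, we also estimate the principal projector entrywise at a nearly parametric rate. For a $k$-dimensional principal subspace with $s$ nonzero rows and eigengap at least $\gamma$, we give a polynomial-time protocol that needs no initial estimate. Its squared subspace error is $O\big(s(k+\log(pN))/(N\gamma^2)\big)$ whenever this rate is below a small constant. The previous polynomial-time bound without initialization was quadratic in $s$. Our rate is minimax optimal up to constants when $2k\le s\le\min\{p^{0.99},p/4\}$, $\gamma\le1/(5k)$ and $N$ is polynomial in $p$.

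## 1 Introduction

PCA is often applied to sensitive records that no single party is trusted to hold. Under local differential privacy (LDP), each user randomizes her record before it leaves her device. The usual approach to PCA in this model is covariance perturbation: each user releases $XX^T$ plus noise, and the server analyzes the average.

Wang and Xu [2019] studied this approach for records of norm at most one. Its error grows linearly with the dimension, so for high dimensions they assumed that the principal subspace is supported on $s$ coordinates. Their efficient algorithm has error quadratic in $s$, while their lower bound is linear in $s$. They asked whether the gap can be closed.

Both difficulties come from the form of the released matrix. For a leading eigenvector $v$, the server essentially sees $vv^T$ plus a full-rank noise matrix. Finding a sparse $v$ from such a matrix is believed to be computationally hard [Brennan et al., 2018]. It would be much better to see $v$ itself plus noise, since thresholding would then suffice. This leads to our main question.

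**Can a locally private protocol observe the principal subspace directly, with noise per coordinate that does not depend on the dimension?**

With sequential interaction, it can. Let $N=n\epsilon^2$ and $\epsilon\le1$. Our contributions, all for data in the unit ball, are as follows.

1. We reduce private PCA to denoising (Theorem 2). Let $\Pi$ be the principal projector, $\gamma$ the eigengap and $G$ a public Gaussian matrix with $m\ge\log N$ columns. Once $N\gamma^2$ exceeds $m$ by logarithmic factors, the server obtains $\Pi G$ plus sub-Gaussian noise of scale $O(1/(\gamma\sqrt N))$, up to negligible terms. There is no condition on $p$.

2. We estimate $\lambda_1$ with error $O(N^{-1/2}\log^2N)$, without an eigengap (Theorem 4). If the location of a gap is known, we estimate all entries of $\Pi$ with error $\tilde O(1/(\gamma\sqrt N))$ (Theorem 3). Non-interactive protocols are polynomially worse at both tasks in high dimension (Theorem 1).

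3. For sparse PCA with $N\gamma^2\gtrsim s(k+\log(pN))$, we obtain squared error $O\big(s(k+\log(pN))/(N\gamma^2)\big)$ in time $O(np(k+\log(pN)))$ (Theorem 6). The protocol needs neither $s$, nor the eigenvalues, nor an initial estimate. Theorem 5 gives a matching lower bound for all sequentially interactive protocols, in the range stated in the abstract.

The third result closes the sparsity gap of Wang and Xu by using interaction. We do not claim that an efficient non-interactive protocol can close it.

## 2 Related Work

Covariance perturbation was analyzed by Dwork et al. [2014]. Wang and Xu [2019] combined it with the Fantope relaxation of Vu et al. [2013]. This gives $(\epsilon,\delta)$-LDP with squared error $O(s^2\log p/(N\gamma^2))$, suppressing the dependence on $\delta$. Their printed bound has a further factor $\lambda_1^2$. That factor cannot hold for their algorithm at small $\lambda_1$, because shrinking the data leaves the bound unchanged while the added noise stays fixed. We compare with the bound without it.

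Among interactive methods, Ge et al. [2018] use a noisy truncated power iteration, which is analyzed from a good starting point. The noisy power method [Hardt and Price, 2014; Balcan et al., 2016] needs noise that is small in Euclidean norm. That requirement fails when $p\gg N$. Chang et al. [2026] treat PCA as an example of locally private inference on a manifold. Kumar et al. [2026] study sparse PCA in the central model.

We borrow several ideas.

- Applying a polynomial filter to Gaussian vectors is the basis of compressive spectral embedding [Ramasamy and Madhow, 2015; Tremblay et al., 2016].
- Principal component projection with inexact matrix products was studied by Frostig et al. [2016] and Allen-Zhu and Li [2017].
- Hardt and Roth [2013] exploited the incoherence of privately perturbed iterates.
- Driving a norm-preserving evolution with fresh samples comes from quantum PCA [Lloyd et al., 2014].
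- Without privacy, Cai et al. [2013] reduce sparse PCA to row-sparse denoising, and Kumar and Sarkar [2024] threshold the output of Oja's algorithm. The latter is the closest relative of our sparse estimator. It treats $k=1$ and assumes a lower bound on the nonzero entries.

The new point is that the filter tolerates local privacy noise whose Euclidean norm is arbitrarily larger than the signal, at only a constant-factor cost per coordinate.

Interaction is known to help in other LDP problems [Dagan and Feldman, 2020; Joseph et al., 2020; Acharya et al., 2022]. Like Joseph et al., we derive our separation from communication complexity.

## 3 Preliminaries

Throughout, $0<\epsilon\le1$, and $N=n\epsilon^2$ exceeds a large constant. The letters $C,c,C_0,\dots$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean or operator norm.

### 3.1 Local Differential Privacy and Private Minimax Risk

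User $i$ holds $X_i$, where $X_1,\dots,X_n$ are i.i.d. from $P$. She sends a single message drawn from a randomizer $Q_i(\cdot\mid X_i)$.

**Definition 1.** A protocol is $\epsilon$-LDP if $Q_i(S\mid x)\le e^\epsilon Q_i(S\mid x')$ for all $i,S,x,x'$. It is *sequentially interactive* if $Q_i$ may depend on public coins and earlier messages. It is *non-interactive* if $Q_i$ may depend on public coins only.

For a class $\mathcal P'$, let $\mathcal M_n^{\rm Seq}(\mathcal P',\epsilon)$ be the minimax expected squared subspace distance over sequentially interactive $\epsilon$-LDP protocols.

### 3.2 Locally Private $k$-dimensional PCA

Let $\Sigma=\mathbb EXX^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let $V$ hold its top $k$ eigenvectors, and put $\Pi=VV^T$. For $\hat V$ with $k$ orthonormal columns,
$$\|\sin\Theta(\hat V,V)\|_F^2=\tfrac12\|\hat V\hat V^T-\Pi\|_F^2=\|(I-\Pi)\hat V\|_F^2 .$$
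All our hard distributions are symmetric, so for them $\Sigma$ is the covariance. We write $\pm x$ for $x$ multiplied by an independent uniform sign.

### 3.3 Sub-Gaussian Matrices

A random vector or matrix $E$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle A,E\rangle}\le e^{\sigma^2\|A\|_F^2/2}$ for all fixed $A$. Multiplication by a fixed matrix $M$ multiplies $\sigma$ by at most $\|M\|$. For sums whose terms are sub-Gaussian given the past, the values $\sigma^2$ add.

A $\sigma$-sub-Gaussian vector $z\in\mathbb R^m$ satisfies [Hsu et al., 2012]
$$\Pr\big(\|z\|^2>\sigma^2(2m+3t)\big)\le e^{-t}.\tag{1}$$

## 4 General Case

### 4.1 Class of Distributions

Let $\mathcal P$ be the class of all distributions on the unit ball of $\mathbb R^p$. Let $\mathcal P(k,\gamma)$ be the subclass with $\lambda_k-\lambda_{k+1}\ge\gamma$. We make no further assumption on tails, and none relating $p$ to $n$.

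### 4.2 Main Results

We begin with a limitation of non-interactive protocols.

**Theorem 1.** Let $\gamma$ be below a small constant and $p\ge2/\gamma$. Suppose that a non-interactive $\epsilon$-LDP protocol does one of the following with probability at least $3/4$:

(a) it estimates $\lambda_1$ within $\gamma/3$, for every $P\in\mathcal P$;

(b) it estimates the entry $\Pi_{11}$ within $1/13$ for $k=1$, for every $P\in\mathcal P$ with $\lambda_1=3\gamma$ and $\lambda_2=2\gamma$.

Then $N\ge c\gamma^{-5/2}$.

Our protocols solve both tasks with $N=\tilde O(\gamma^{-2})$. They use the following clipped matrix product, built on a Gaussian version of the randomizer of Duchi et al. [2018].

**Algorithm 1: $\mathrm{Mult}(W,n')$, for a public $W\in\mathbb R^{p\times m}$**

1. For each of $n'$ fresh users, draw a public standard Gaussian matrix $\Xi\in\mathbb R^{p\times m}$.
2. The user sets $\Gamma=XX^TW$ if $\|X^TW\|\le8$, and $\Gamma=0$ otherwise.
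3. She sends a bit $\zeta\in\{\pm1\}$ with mean $\tanh(\epsilon/2)\,\frac{\|\Gamma\|_F}{8}\operatorname{sign}\langle\Xi,\Gamma\rangle$.
4. Return the average of $8\sqrt{\pi/2}\coth(\epsilon/2)\,\zeta\,\Xi$ over these users.

A power iteration must rescale its iterates. In high dimension their norm is almost entirely noise, so it does not reveal the right scale. We avoid rescaling by running the Chebyshev recurrence with the spectrum well inside $[-1,1]$. There the recurrence is stable, and each user's projection $X^TW$ stays bounded with high probability.

**Algorithm 2: Local Spectral Filter**

*Input:* $L\in[\lambda_1,1]$ (one can always take $L=1$), a width $h\in(0,L]$, and integers $m,q\ge1$.

1. Set $\Delta=h/(2L)$ and $d=\lceil6q/\Delta\rceil$. For $j\ge1$ and $0\le l<d$, set
$$a_j=\frac1j\min\Big\{1,\frac{16}{(j\Delta)^2}\Big\},\qquad t_l=\sum_{l<j\le d}a_j,\qquad n_l=\Big\lceil\frac n4\Big(\frac{\Delta t_l}8+\frac1d\Big)\Big\rceil .$$
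2. Draw $W_0=G\in\mathbb R^{p\times m}$ with i.i.d. $\mathcal N(0,1/m)$ entries.
3. Set $W_1=\mathrm{Mult}(W_0,n_0)/(2L)$. For $1\le l<d$, set $W_{l+1}=\mathrm{Mult}(W_l,n_l)/L-W_{l-1}$.
4. For any $\theta\in[0,L]$, output $Y_\theta=\sum_{j=0}^dc_jW_j$. Here $\varphi_0=\arccos(\theta/2L)$, $c_0=\varphi_0/\pi$, $\operatorname{sinc}x=\sin(x)/x$, and
$$c_j=\frac{2\sin(j\varphi_0)}{\pi j}\operatorname{sinc}^2\Big(\frac{j\Delta}4\Big)\operatorname{sinc}^q\Big(\frac{j\Delta}{2q}\Big).$$

**Theorem 2.** Let $P\in\mathcal P$, $m\ge\log N$ and $Nh^2\ge C_0mq^2$. Put $\sigma=C_1/(h\sqrt N)$. Algorithm 2 is $\epsilon$-LDP and uses at most $n$ users in $O(qL/h)$ rounds. For every $\theta\in[0,L]$,
$$Y_\theta=F_\theta(\Sigma)\,G+R_\theta G+E_\theta+\bar B_\theta,$$
where:

- $F_\theta:[0,L]\to[0,1]$ equals $0$ for $\lambda\le\theta-h$ and $1$ for $\lambda\ge\theta+h$;
- $R_\theta$ is deterministic and symmetric, with $\|R_\theta\|\le e^{-q}$;
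- conditionally on $G$, the matrix $E_\theta$ is $\sigma$-sub-Gaussian;
- with probability at least $1-e^{-m}$, $\|\bar B_\theta\|_F\le\sigma$ for all $\theta$.

If $[\theta-h,\theta+h]$ lies in an eigengap, then $F_\theta(\Sigma)=\Pi$. Our first application estimates $\Pi$ without any sparsity.

**Theorem 3.** Let $P\in\mathcal P$. Suppose $\theta,\gamma\in(0,1]$ are known and $\Sigma$ has no eigenvalue in $(\theta-\gamma/2,\theta+\gamma/2)$. Let $\Pi$, of unknown rank, project onto the eigenvectors with eigenvalue above $\theta$. Suppose $M=N\gamma^2\ge3$ and $M\ge C\log(JN)\log^2M$.

Then Algorithm 2 yields $\hat\Pi=Y_\theta G^T$ with the following property. For any $J$ fixed pairs of unit vectors $(x_i,y_i)$, with probability at least $1-1/N$,
$$\max_{i\le J}|x_i^T(\hat\Pi-\Pi)y_i|\le C\log M\,\sqrt{\frac{\log(JN)}{n\epsilon^2\gamma^2}} .$$

**Remark 1.** The number $x^T\Pi y$ is the inner product of $x$ and $y$ after dimension reduction. So the geometry that PCA induces on any fixed set of points can be learned at a rate free of both $p$ and $k$. Taking $J=p^2$ bounds all entries of $\hat\Pi-\Pi$. Section 6.5 shows that this is optimal up to logarithmic factors in $N$.

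To estimate $\lambda_1$, we run an iteration that is stable when $\lambda_1\le\theta$, and count the users who get clipped.

**Algorithm 3: Top Eigenvalue**

Set $\alpha=C_2N^{-1/2}\log^2N$, $r=2\lceil\alpha^{-1}\log N\rceil$, $m=\lceil C_3\log N\rceil$ and $n'=\lceil C_3mr/\epsilon^2\rceil$. Perform $\lceil\log_2(1/\alpha)\rceil$ bisection steps on $[0,1]$, using the test below at each midpoint $\theta$. Output the left endpoint as $\hat\lambda$.

1. Draw a fresh $W_0=G$ as in Algorithm 2. For $j<r$, set $W_{j+1}=(1-\theta)W_j+\mathrm{Mult}(W_j,n')$.
2. For each $j<r$, have $n'$ other users report $\mathbf 1\{\|X^TW_j\|>8\}$ by randomized response. Let $\hat\pi_j$ be the debiased average.
3. Keep the upper half of the interval if $\sum_j\hat\pi_j>1/100$. Otherwise keep the lower half.

**Theorem 4.** Algorithm 3 is $\epsilon$-LDP and uses at most $n$ users. For every $p$ and every $P\in\mathcal P$, with probability at least $1-1/N$,
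$$|\hat\lambda-\lambda_1|\le C\,\frac{\log^2(n\epsilon^2)}{\sqrt{n\epsilon^2}} .$$

**Remark 2.** Error $\Omega(N^{-1/2})$ is unavoidable already for $p=1$, where the task includes estimating a Bernoulli mean [Duchi et al., 2018]. By Theorem 1(a), non-interactive protocols have error $\Omega(N^{-2/5})$ once $p\ge CN^{2/5}$.

## 5 High Dimensional Sparse Case

Let $\mathcal P(s,k,\gamma)$ consist of the distributions in $\mathcal P(k,\gamma)$ for which $V$ has at most $s$ nonzero rows. The remaining eigenvectors are arbitrary. Since $\operatorname{Tr}\Sigma\le1$, the class is empty unless $\gamma\le1/k$.

**Theorem 5.** If $2k\le s\le p/4$ and $\gamma\le1/(5k)$, then
$$\mathcal M_n^{\rm Seq}(\mathcal P(s,k,\gamma),\epsilon)\ge c\min\Big\{1,\frac{s(k+\log(p/s))}{n\epsilon^2\gamma^2}\Big\}.$$

For the upper bound, we threshold the rows of the filter output. One run of Algorithm 2 provides $Y_\theta$ for every $\theta$, so the location of the gap need not be known.

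**Algorithm 4: Local Spectral Filter, High Dimension**

*Input:* $k$, $\gamma$, and $L\in[\lambda_1,1]$ (for example, $L=1$).

1. Set $m=\lceil C_4(k+\log(pN))\rceil$, $\mu=m/(N\gamma^2)$, $q=\lceil\log(1/\mu)\rceil$, $h=\gamma/3$ and $\eta=C_5\sqrt\mu$. Run Algorithm 2.
2. For each $\theta\in\{0,h,2h,\dots\}\cap[0,L]$, obtain $\hat Y_\theta$ from $Y_\theta$ by zeroing every row of norm at most $\eta$.
3. Take the largest $\theta$ for which the $k$-th singular value of $\hat Y_\theta$ is at least $1/4$. Output the top $k$ left singular vectors $\hat V$ of this matrix. If no such $\theta$ exists, output an arbitrary $\hat V$.

**Theorem 6.** Let $P\in\mathcal P(s,k,\gamma)$ and $N\gamma^2\ge Cs(k+\log(pN))$. Algorithm 4 is $\epsilon$-LDP and satisfies
$$\mathbb E\|\sin\Theta(\hat V,V)\|_F^2\le C\,\frac{s\,(k+\log(pN))}{n\epsilon^2\gamma^2}.$$
It uses one bit from each user, $O((L/\gamma)\log(N\gamma^2))$ rounds, and $O(np(k+\log(pN)))$ real arithmetic operations.

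When $s\le p^{0.99}$ and $N\le p^{O(1)}$, we have $\log(pN)=O(\log(p/s))$. Under the hypotheses of Theorems 5 and 6, the minimax risk is then
$$\Theta\Big(\frac{s(k+\log p)}{n\epsilon^2\gamma^2}\Big),$$
and it is attained in polynomial time.

**Remark 3.** This does not conflict with the planted clique barrier for non-private sparse PCA [Berthet and Rigollet, 2013]. Here $n\ge\gamma^{-2}$ exceeds the effective rank of $\Sigma$, so sampling noise is harmless. The obstacle that we remove is created by the privacy noise.

Our upper bounds also apply to the bounded sub-Gaussian distributions of Wang and Xu, but we claim optimality only for the full bounded class. The optimal number of rounds and the exact non-interactive exponent in Theorem 1 are not determined here.

## 6 Proofs

### 6.1 Proof of Theorem 1

We use the following result of Gavinsky et al. [2008, Theorem 2]. Alice holds $x\in\{\pm1\}^r$. Bob holds a set $\mathcal E$ of $r/4$ disjoint pairs and signs $w_{ij}$. They are promised that $x_ix_jw_{ij}=b$ for all $(i,j)\in\mathcal E$, for some $b\in\{\pm1\}$. Every public-coin one-way protocol in which Bob finds $b$ with probability $2/3$ uses $\Omega(\sqrt r)$ bits.

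*Construction.* Let $r=4\lfloor1/(8\gamma)\rfloor$. Take two blocks $\tau\in\{\pm1\}$, each with coordinates $0,\dots,r$. In block $\tau$, give probability $2\gamma$ to each of
$$\pm a=\pm\frac{e_0+x/\sqrt r}{\sqrt2}\qquad\text{and}\qquad\pm\frac{e_i+\tau w_{ij}e_j}{\sqrt2}\quad\big((i,j)\in\mathcal E\big).$$
The total is at most $4\gamma+1/2\le1$. Put the remaining mass at $0$.

Block $\tau$ of $\Sigma$ is $2\gamma(aa^T+\Lambda_\tau)$, where $\Lambda_\tau$ projects onto the span of the pair vectors. There are two cases.

- If $\tau\ne b$, then $\Lambda_\tau a=0$, and all nonzero eigenvalues of the block equal $2\gamma$.
- If $\tau=b$, then $\|\Lambda_\tau a\|=1/2$. The top eigenvalue is $3\gamma$, with eigenvector $(a+2\Lambda_\tau a)/\sqrt3$. All other eigenvalues are at most $2\gamma$.

Thus $\lambda_1=3\gamma$ and $\lambda_2=2\gamma$. The diagonal entry of $\Pi$ at coordinate $0$ of block $+1$ is $1/6$ if $b=1$ and $0$ otherwise. Listing this coordinate first, task (b) determines $b$. For task (a), move the mass of block $-1$ to $0$. Then $\lambda_1$ is $3\gamma$ or $2\gamma$ according to $b$.

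In both cases $P=\kappa P_A+(1-\kappa)P_B$ with a known $\kappa\le4\gamma\le1/4$, where Alice knows $P_A$ and Bob knows $P_B$.

*Simulation.* Fix the protocol's public coins and let $\nu_i=Q_i(\cdot\mid0)$. By privacy, $Q_iP_B\ge\nu_i/3$. The law of message $i$ is therefore $\frac14\mu_i^A+\frac34\mu_i^B$, where
$$\mu_i^A=(1-4\kappa)\nu_i+4\kappa\,Q_iP_A,\qquad\tfrac34\mu_i^B=(1-\kappa)Q_iP_B-(\tfrac14-\kappa)\nu_i\ge0 .$$
Bob knows the probability measures $\mu_i^B$. Given a sample from $\mu^A=\bigotimes_i\mu_i^A$, he can produce the transcript by independently replacing each coordinate, with probability $3/4$, by a draw from $\mu_i^B$.

Let $\nu=\bigotimes_i\nu_i$. Since $|d\mu_i^A/d\nu_i-1|\le8\kappa\epsilon$, we have $\mathrm{KL}(\mu^A\|\nu)\le K:=1024\gamma^2N$. Alice sends her sample by rejection sampling, in the manner of Harsha et al. [2010].

Let $\ell=d\mu^A/d\nu$ and $T=100(K+1)$. Then $\mathbb E_{\mu^A}(\log\ell)_+\le K+1$, so $\mu^A(\ell>e^T)\le0.01$. The players share $\lceil10e^T\rceil$ independent samples from $\nu$. Alice accepts each with probability $\min\{1,\ell e^{-T}\}$ and sends the first accepted index.

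Some sample is accepted with probability at least $1-e^{-9}$. Its law is within $0.01$ of $\mu^A$ in total variation. Hence Bob finds $b$ with probability above $2/3$ from $O(1+\gamma^2N)$ bits. This forces $1+\gamma^2N\ge c\gamma^{-1/2}$. ∎

### 6.2 Proof of Theorem 2

For a fixed matrix, with expectations over a fresh $X\sim P$, define
$$\beta(W)=\mathbb E\big[XX^TW\,\mathbf 1\{\|X^TW\|>8\}\big],\qquad\psi(A)=\mathbb E\big[\|X^TA\|^2\,\mathbf 1\{\|X^TA\|>4\}\big].$$

**Lemma 1.** Algorithm 1 is $\epsilon$-LDP. It returns $\Sigma W-\beta(W)+\xi$, where $\xi$ is $C/(\epsilon\sqrt{n'})$-sub-Gaussian given the past.

*Proof.* Since $\|\Gamma\|_F\le8$, each value of $\zeta$ has probability in $[\frac1{1+e^\epsilon},\frac{e^\epsilon}{1+e^\epsilon}]$. This gives privacy. For $\Gamma\neq0$ we have $\mathbb E[\operatorname{sign}\langle\Xi,\Gamma\rangle\,\Xi]=\sqrt{2/\pi}\,\Gamma/\|\Gamma\|_F$, so each summand has mean $\mathbb E\Gamma=\Sigma W-\beta(W)$. Finally, $|\langle A,\zeta\Xi\rangle|=|\langle A,\Xi\rangle|$ has Gaussian tails for every $A$. So each centered summand is $C/\epsilon$-sub-Gaussian. ∎

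**Lemma 2.** (i) If $A\in\mathbb R^{p\times m}$ is $\sqrt{2/m}$-sub-Gaussian, then $\mathbb E\psi(A)\le22e^{-2m}$.

(ii) If $W=A+B$ with $\|B\|_F\le4$, then both $\|\beta(W)\|_F$ and $\Pr_X(\|X^TW\|>8)$ are at most $\psi(A)$.

*Proof.* By (1), $\Pr(\|x^TA\|^2>4+6t/m)\le e^{-t}$ whenever $\|x\|\le1$. Integrating from $t=2m$ gives (i). For (ii), $\|x^TW\|>8$ implies $\|x^TA\|>4$, and then $\|x^TW\|\le2\|x^TA\|\le\|x^TA\|^2$. ∎

*The filter.* Let $S$ be a sum of independent uniform variables: two on $[-\frac\Delta4,\frac\Delta4]$ and $q$ on $[-\frac\Delta{2q},\frac\Delta{2q}]$. Then $|S|\le\Delta\le1/2$. For $\lambda\in[0,L]$, put $\varphi=\arccos(\lambda/2L)\in[\pi/3,\pi/2]$ and
$$F_\theta(\lambda)=\Pr(\varphi+S\le\varphi_0).$$
Since $|\arccos'|\ge1$, this function equals $0$ and $1$ in the stated ranges.

As $\varphi+S\in(0,\pi)$, the function $F_\theta$ is the convolution of the law of $S$ with the periodic indicator of $[-\varphi_0,\varphi_0]$. Its Fourier series is
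$$F_\theta(\lambda)=\sum_{j\ge0}c_j\cos j\varphi=\sum_{j\ge0}c_jT_j(\lambda/2L),$$
where $T_j$ is the Chebyshev polynomial of the first kind.

We have $|c_j|\le a_j$ for $j\ge1$, and $|c_j|\le e^{-q}a_j$ for $j>d$. Comparison with integrals gives
$$\sum_{j>d}a_j\le1,\qquad\sum_{l<d}t_l=\sum_{j=1}^dja_j\le8/\Delta.\tag2$$
Put $H=\Sigma/(2L)$. Then $R_\theta=-\sum_{j>d}c_jT_j(H)$ has norm at most $e^{-q}$. Also $d/L\le14q/h\le14\sqrt{N/(C_0m)}$. By (2), the number of users is at most $n/2+d\le n$.

*The recurrence.* Let $U_j$ be the Chebyshev polynomials of the second kind. The spectrum of $H$ lies in $[0,1/2]$, so $\|T_j(H)\|\le1$ and $\|U_j(H)\|\le2$. Set $\kappa_0=1/2$ and $\kappa_l=1$ for $l\ge1$. Lemma 1 and induction give $W_j=A_j+B_j$, where
$$A_j=T_j(H)G+\frac1L\sum_{l<j}\kappa_lU_{j-1-l}(H)\,\xi_l,\qquad B_j=-\frac1L\sum_{l<j}\kappa_lU_{j-1-l}(H)\,\beta(W_l).$$
Since $n_l\ge n/(4d)$, the matrix $A_j$ is sub-Gaussian with squared parameter
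$$\frac1m+\frac{Cd^2}{L^2N}\le\frac2m,$$
provided $C_0$ is large.

By Lemma 2(i) and Markov's inequality, $\sum_{l<d}\psi(A_l)\le22de^{-m}$ with probability at least $1-e^{-m}$. On this event, Lemma 2(ii) and induction on $j$ give
$$\|B_j\|_F\le\frac2L\sum_{l<j}\psi(A_l)\le44\frac dLe^{-m}\le\sqrt N\,e^{-m}\le N^{-1/2}.$$
By (2), $\bar B_\theta=\sum_jc_jB_j$ then has norm at most $8/(\Delta\sqrt N)\le\sigma$, for every $\theta$.

*The output noise.* The remaining term is
$$E_\theta=\frac1L\sum_{l<d}\kappa_l\Big(\sum_{l<j\le d}c_jU_{j-1-l}(H)\Big)\xi_l .$$
The matrix in parentheses is deterministic and has norm at most $2t_l$. Use $n_l\ge n\Delta t_l/32$ and (2). Given $G$, the squared sub-Gaussian parameter of $E_\theta$ is at most
$$\frac C{L^2\epsilon^2}\sum_l\frac{t_l^2}{n_l}\le\frac{32C}{L^2\Delta N}\sum_lt_l\le\frac{C'}{h^2N}.$$
This proves the theorem. ∎

### 6.3 Proof of Theorem 3

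Take $L=1$, $h=\gamma/2$, $q=\lceil\log M\rceil$ and $m=\lfloor M/(4C_0q^2)\rfloor$. By hypothesis, $t:=\log(8JN)\le m$. Theorem 2 applies, and $F_\theta(\Sigma)=\Pi$.

For one pair $(x,y)$, let $x'=(\Pi+R_\theta)x$, so that $\|x'\|\le2$. Then
$$x^T(\hat\Pi-\Pi)y=\big(\langle G^Tx',G^Ty\rangle-\langle x',y\rangle\big)+x^TR_\theta y+x^TE_\theta G^Ty+x^T\bar B_\theta G^Ty .$$
By Bernstein's inequality, the first term is at most $C\sqrt{t/m}$ in absolute value, except with probability $2e^{-t}$. The second is at most $1/M$.

By (1), $\|G^Ty\|\le3$ except with probability $e^{-m}$. Conditioning on $G$, the last two terms total at most $3\sigma(\sqrt{2t}+1)$, except with probability $3e^{-t}$. A union bound over the $J$ pairs finishes the proof. ∎

### 6.4 Proof of Theorem 4

We choose $C_3$ large and then $C_2$ large. We show that, except with probability $N^{-2}$, a test keeps the lower half if $\lambda_1\le\theta$ and the upper half if $\lambda_1\ge\theta+\alpha$. Bisection then has error at most $2\alpha$. The number of users is $O(n'r\log N)=O(\epsilon^{-2}\alpha^{-2}\log^4N)\le n$.

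Let $\rho=\max\{1,1+\lambda_1-\theta\}$ and $K=(\Sigma+(1-\theta)I)/\rho$, so that $\|K\|\le1$. Then $\tilde W_j:=\rho^{-j}W_j=A_j+B_j$, where
$$A_j=K^jG+\sum_{l<j}\rho^{-l-1}K^{j-1-l}\xi_l,\qquad B_j=-\sum_{l<j}\rho^{-l-1}K^{j-1-l}\beta(W_l).$$
The noise sum in $A_j$ is sub-Gaussian with squared parameter $C/(C_3m)\le1/m$. The same holds for $\sum_j(\hat\pi_j-\pi_j)$, where $\pi_j=\Pr_X(\|X^TW_j\|>8)$.

Let $v$ be a unit top eigenvector. By Lemma 2(i), (1) and Gaussian concentration, the following all hold except with probability $O(r)e^{-cm}\le N^{-2}$:
$$\sum_{j<r}\psi(A_j)\le\frac\alpha{1000},\qquad\Big|\sum_{j<r}(\hat\pi_j-\pi_j)\Big|\le\frac1{200},$$
$$\|v^TG\|\ge\frac78,\qquad\max_{j<r}\|v^T(A_j-K^jG)\|\le\frac18 .$$

*Case $\lambda_1\le\theta$.* Here $\rho=1$. Lemma 2(ii) and induction give $\|B_j\|_F\le\alpha/1000$ and $\pi_j\le\psi(A_j)$. Hence $\sum_j\hat\pi_j<1/100$.

*Case $\lambda_1\ge\theta+\alpha$.* Here $Kv=v$, so $\|v^TA_j\|\ge3/4$. It suffices to show that $\sum_j\pi_j>1/50$. Suppose not.

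If $\|B_l\|_F\le1/4$, splitting according to whether $\|X^TA_l\|\le4$ gives
$$\rho^{-l}\|\beta(W_l)\|_F\le\tfrac{17}4\pi_l+\psi(A_l).$$
These bounds sum to less than $1/4$. By induction, $\|B_j\|_F\le1/4$ for all $j<r$. Therefore $\|v^T\tilde W_j\|\ge1/2$, and
$$\frac\alpha4\le\lambda_1\|v^T\tilde W_j\|^2\le\mathbb E_X\|X^T\tilde W_j\|^2\le64\rho^{-2j}+19\pi_j+2\psi(A_j).$$
The three terms on the right account for unclipped points, clipped points with $\|X^TA_j\|\le4$, and the remaining points.

For $j\ge r/2$, we have $64\rho^{-2j}\le64(1+\alpha)^{-r}\le64/N\le\alpha/16$. Hence $\pi_j\ge\alpha/152$ for these $j$. It follows that $\sum_j\pi_j\ge r\alpha/304\ge(\log N)/152>1/50$, a contradiction. ∎

### 6.5 Proof of Theorem 5

Fix the public coins and earlier messages. The next randomizer has a density $g(z\mid x)$ with respect to $Q(\cdot\mid0)$, with $g\ge1/e$ and $|g-1|\le2\epsilon$. Put $f_P(z)=\mathbb E_P\,g(z\mid X)$. Bounding KL by $\chi^2$ gives
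$$\mathrm{KL}(f_P\|f_{P'})\le e\int(f_P-f_{P'})^2\,dQ(z\mid0).\tag3$$
We prove two lower bounds, whose maximum gives the theorem. In each construction, unassigned mass is put at $0$.

*The term $s\log(p/s)$.* By the sparse Varshamov–Gilbert lemma [Massart, 2007, Lemma 4.10], there is a set $\mathcal U$ of $\lfloor s/2\rfloor$-sparse unit vectors orthogonal to $e_1,\dots,e_k$. It has pairwise distances at least $1/\sqrt2$ and satisfies $\log|\mathcal U|\ge cs\log(p/s)$.

For $u\in\mathcal U$ and $\delta\le1$, let $P_u$ give probability $3\gamma$ to each $\pm e_i$ with $i\le k$, and probability $2\gamma\delta$ to $\pm(e_k+u)/\sqrt2$. On the span of $e_k$ and $u$,
$$\Sigma=\gamma\begin{pmatrix}3+\delta&\delta\\\delta&\delta\end{pmatrix}.$$
Thus $\lambda_k\ge3\gamma$ and $\lambda_{k+1}\le\gamma$, so $P_u\in\mathcal P(s,k,\gamma)$. The component of $\Pi e_k$ orthogonal to $e_k$ is $\delta u/\sqrt{9+4\delta^2}$. Distinct projectors are therefore at least $\delta/6$ apart in Frobenius norm.

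Any two of these distributions are within $2\gamma\delta$ in total variation. By (3) and the chain rule, their transcripts have KL divergence at most $CN\gamma^2\delta^2$. Take $\delta^2=c\min\{1,\log|\mathcal U|/(N\gamma^2)\}$. Fano's inequality in Birgé's form [Massart, 2007], valid for two or more hypotheses, gives risk $\Omega(\delta^2)$.

The same argument with $k=1$ and $\mathcal U=\{e_2,\dots,e_p\}$, for $p\ge3$ and $\gamma\le1/5$, gives entrywise error $\Omega(\min\{1,\sqrt{\log p/(N\gamma^2)}\})$. This justifies Remark 1.

*The term $sk$.* We use Assouad's method with an information bound in the style of Acharya et al. [2020]. Let $t=s-k\ge k$ and $\delta^2\le1/8$. For $\omega\in\{\pm1\}^{t\times k}$, put $U=\delta\omega/\sqrt t$.

For each $i\le k$, the distribution $P_\omega$ has two components.

- With probability $2\gamma$ (type $i$), $X=\pm(e_i+b)/\sqrt2$. Here $b$ lives on coordinates $k+1,\dots,s$ and has independent entries $\pm1/\sqrt t$ with means $U_{ji}$.
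- With probability $\nu=k\gamma(1-\delta^2)/t\le\gamma$, $X=\pm e_i$.

On the first $s$ coordinates,
$$\Sigma=\gamma\begin{pmatrix}I\\U\end{pmatrix}\begin{pmatrix}I\\U\end{pmatrix}^T+\nu I_s .$$
So $P_\omega\in\mathcal P(s,k,\gamma)$, and the lower left block of $\Pi$ is $\Pi_{21}=U(I+U^TU)^{-1}$.

Let $\omega^{ji}$ be $\omega$ with entry $(j,i)$ flipped. Let $1+\phi_{ji}$ be the corresponding likelihood ratio of $b_j$. Then
$$f_{\omega^{ji}}(z)-f_\omega(z)=2\gamma\,\mathbb E_\omega\big[(g(z\mid X)-1)\,\phi_{ji}\mid\text{type }i\big].$$
For fixed $i$, the $\phi_{ji}$ are independent and centered, with variance $4\delta^2/(1-\delta^2)$. Bessel's inequality gives $\sum_j(f_{\omega^{ji}}-f_\omega)^2\le C\gamma^2\delta^2\epsilon^2$.

Sum over $i$, and apply (3) and the chain rule under $P_\omega$. The transcript divergence between $\omega$ and $\omega^{ji}$, averaged over $(j,i)$, is at most $CN\gamma^2\delta^2/t$. This is at most $1/2$ for $\delta^2=c\min\{1,t/(N\gamma^2)\}$. By the inequalities of Pinsker and Assouad, every estimator satisfies $\mathbb E\|\hat U-U\|_F^2\ge k\delta^2/4$ for uniform $\omega$.

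Since $x-x/(1+x^2)\le x^2/2$ for $x\ge0$,
$$\mathbb E\|\Pi_{21}-U\|_F^2\le\tfrac14\mathbb E\|U^TU\|_F^2\le\tfrac14\delta^4(k+k^2/t)\le k\delta^4/2 .$$
Taking $\hat U=\hat\Pi_{21}$, we obtain $2\,\mathbb E\|\hat\Pi-\Pi\|_F^2\ge k\delta^2/4-k\delta^4\ge k\delta^2/8$. The risk is therefore $\Omega(\min\{k,sk/(N\gamma^2)\})$. ∎

### 6.6 Proof of Theorem 6

By hypothesis, $s\mu$ is below an arbitrarily small constant. Hence $9C_0\mu q^2\le1$, and Theorem 2 applies with $\sigma\sqrt m\le C\sqrt\mu$ and $e^{-q}\le\mu$. The grid of values $\theta$ has at most $N$ points.

Apply (1) to every row of every $R_\theta G$ and $E_\theta$. Also use the standard bound on the least singular value of the $k\times m$ Gaussian matrix $V^TG$. For $C_4$ and $C_5$ large, both of the following hold except with probability $1/(pN)$:

- for every grid point $\theta$, each row of $Y_\theta-F_\theta(\Sigma)G$ has norm at most $\eta$;
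- the $k$-th singular value of $\Pi G$ is at least $3/4$.

Consider a grid point $\theta\ge\lambda_{k+1}+h$. The columns of $F_\theta(\Sigma)G$ lie in the principal subspace, so this matrix has at most $s$ nonzero rows. Thresholding removes all its zero rows. A retained row has error at most $\eta$, and a removed row has true norm at most $2\eta$. Thus
$$\|\hat Y_\theta-F_\theta(\Sigma)G\|_F\le2\eta\sqrt s\le1/2.\tag4$$

The interval $[\lambda_{k+1}+h,\lambda_k-h]$ has length at least $h$, so it contains a grid point. There $F_\theta(\Sigma)=\Pi$, and by (4) the $k$-th singular value of $\hat Y_\theta$ is at least $1/4$.

Consequently the selected $\theta$ exists and is at least $\lambda_{k+1}+h$, so (4) holds for it. Its top $k$ singular values are at least $1/4$. Hence $\hat V=\hat Y_\theta Z$ for a matrix $Z$ with $\|Z\|\le4$, and
$$\|(I-\Pi)\hat V\|_F^2\le16\,\|(I-\Pi)\hat Y_\theta\|_F^2\le64s\eta^2=O\Big(\frac{sm}{N\gamma^2}\Big).$$
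The failure event contributes at most $k/(pN)\le1/N$ to the expected loss.

Each user costs $O(pm)$ operations. Each of the $O(1/\gamma)$ grid points costs $O(dpm+pm^2)$. Since $d/\gamma$ and $m/\gamma$ are $O(N)$, the total is $O(npm)$. ∎
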